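# A Short Proof of Buntine's Theorems on Default and Likelihood Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Buntine gave consistency and consequence tests for sentences combining necessity and possibility with either defaults or likelihoods. This paper derives both sets of tests from one elementary lemma. The rules must be all defaults or all likelihoods, with positive subscripts summing to less than one, a weaker size condition than the original. The likelihood tests compute the least fixed point of a monotone map, and the default tests compute the greatest fixed point of the same map. The proof also improves the likelihood propagation bound to the product of the subscripts, which is best possible in general. The printed stopping rule for likelihood consequence and the printed refutation test for defaults both need correction. Counterexamples are given, and the corrected versions are proved.

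## 1 INTRODUCTION

A default says that a conditional probability is close to one. A likelihood says only that it is not too close to zero. The main results of (Buntine, 1991a), Theorems 2 and 3 there, reduce reasoning with either kind of rule to propositional satisfiability tests and bound the strength lost in an inference. That paper prints no proofs, and the theory is developed at length in (Buntine, 1991b). Buntine reports that the two theorems were proved by different methods, with the likelihood theorem much the harder, and remarks on how alike they nevertheless look.

Here both theorems come from one question: if a proposition $X$ is improbable, what else do the rules force to be improbable? The answer is an explicit proposition $X^*$. One inequality shows that $X^*$ is never much more probable than $X$, and one distribution shows that nothing outside $X^*$ is forced. Taking $X=\mathit{false}$ settles consistency and necessity. Taking $X=C\wedge B$ settles whether $B$ may be inferred from $C$. For likelihoods the inequality is a single line, and the distribution is written down directly, with one witness per rule and no hierarchy of weights.

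The tests are Buntine's, and the default half of the lemma adapts known arguments. Its inequality is the quasi-conjunction bound of Adams (1966; 1975). Its distribution is a version of the nested construction used by Adams and by Goldszmidt and Pearl (1990). The iteration for likelihoods is forward chaining, as for Horn clauses (Dowling and Gallier, 1984). Linear programming duality has been applied to related entailment problems with a common threshold (Paris and Simmonds, 2009; Atserias et al., 2019), but is not needed here.

What this paper offers is the short likelihood argument, its sharp bound, and the common derivation of the two theorems. No outside result is assumed. I know of no later proof of the likelihood theorem. I was unable to consult the proofs in (Buntine, 1991b), so the comparison with them rests on their author's description.

The second section fixes notation and the third contains the whole proof. The fourth gives examples, including those that force the corrections. The fifth returns to the resemblance between the two theorems.

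## 2 NOTATION

Propositions are built from finitely many atoms, and $P$ is a probability distribution on truth assignments. The four operators are read as follows.

- $\Box A$ (necessity): $P(A)=1$.
- $\Diamond A$ (possibility): $P(A)>0$.
- $A\Rightarrow_e B$ (default): $P(A\wedge\neg B)\le e\,P(A)$.
- $A\rightsquigarrow_e B$ (likelihood): $P(A\wedge B)\ge e\,P(A)$.

Both conditionals hold when $P(A)=0$, as in Section 2 of (Buntine, 1991a). That paper also uses a strict inequality for likelihoods, a variant covered at the end of Section 3.

Throughout, $D$ is a sentence

$$\Box U\ \wedge\ \bigwedge_{j\in I_V}\Diamond V_j\ \wedge\ \bigwedge_{i\in I_A}R_i$$

with $n=|I_A|\ge1$. Either every *rule* $R_i$ is a default $A_i\Rightarrow_{e_i}B_i$, or every rule is a likelihood $A_i\rightsquigarrow_{e_i}B_i$. We include $\mathit{true}$ among the $V_j$, which does not change the meaning of $D$. The standing assumption is

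$$e_i>0\ \text{ for all } i,\qquad \sum_{i\in I_A}e_i<1 .$$

Buntine's condition $e_i<1/n$ implies the bound on the sum. Put

$$c=\prod_{i\in I_A}e_i\ \text{ for likelihoods},\qquad c=1-\sum_{i\in I_A}e_i\ \text{ for defaults}.$$

In both cases $0<c<1$.

## 3 THEORY

### 3.1 SEMANTICS

A *model* of $D$ is a distribution satisfying it. The sentence $D$ is *consistent* if it has a model, and its *consequences* are the sentences true in all its models.

Let $\Omega$ be the set of truth assignments, or *worlds*, satisfying $U$. Identify each proposition with the subset of $\Omega$ where it holds. Call a distribution on $\Omega$ *admissible* if it satisfies every rule. The models of $D$ are then the admissible distributions that give each $V_j$ positive probability. The rules are linear inequalities, so a mixture of admissible distributions is admissible.

Split each antecedent $A_i$ into its verifying and falsifying parts,

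$$T_i=A_i\wedge B_i,\qquad F_i=A_i\wedge\neg B_i .$$

For a fixed proposition $X$ and any $I\subseteq I_A$, define

$$S(I)=X\cup\bigcup_{i\in I}F_i,\qquad \Phi(I)=\{\,j\in I_A: T_j\subseteq S(I)\,\}.$$

Since $A_i=T_i\cup F_i$,

$$I\subseteq\Phi(I)\quad\text{implies}\quad S(I)=X\cup\bigcup_{i\in I}A_i. \tag{1}$$

The proposition $X^*$ is defined in Figure 1.

---

**Input:** The rules and a proposition $X$.

**For likelihoods:** Start with $I=\emptyset$. While there is some $j\in\Phi(I)\setminus I$, add it to $I$.

**For defaults:** Start with $I=I_A$. While there is some $j\in I\setminus\Phi(I)$, delete it from $I$.

**Output:** $X^*=S(I)$ for the final $I$.

Figure 1: The algorithm for $X^*$

---

This is the usual iteration of a monotone map. The upward run preserves $I\subseteq\Phi(I)$ and stays inside every fixed point of $\Phi$. The downward run preserves $\Phi(I)\subseteq I$ and contains every fixed point. So, whatever choices are made, they end at the least and the greatest fixed point respectively. In particular, (1) applies throughout the upward run and at the end of the downward run.

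### 3.2 THEOREMS

**Lemma 1** *For rules as in Section 2 and any proposition $X$:*

*(a) Every admissible $P$ has $P(X)\ge c\,P(X^*)$.*

*(b) If $X^*\ne\Omega$, some admissible distribution has support exactly $\Omega\setminus X^*$.*

**Proof.** Let $I$ be the final index set. By (1), $A_i\subseteq X^*$ for $i\in I$. The rules in $I$ therefore hold whenever $X^*$ has probability zero.

*Likelihoods, (a).* Adding $j$ replaces the current set $S$ by $S\cup F_j$, where $T_j\subseteq S$. Rule $j$ says that $e_jP(F_j)\le(1-e_j)P(T_j)$, so

$$e_j\,P(S\cup F_j)\ \le\ e_jP(S)+(1-e_j)P(T_j)\ \le\ P(S).$$

The run leads from $X$ to $X^*$ and uses each index at most once. Chaining these inequalities gives (a).

*Likelihoods, (b).* For each $j\notin I$ there is a world in $T_j\setminus X^*$. Put mass $e_j$ on it, adding the masses if a world is chosen more than once. Positive mass remains, since $\sum e_i<1$. Spread it evenly over $\Omega\setminus X^*$. Each rule $j\notin I$ now holds, because $P(T_j)>e_j\ge e_jP(A_j)$.

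*Defaults, (a).* We have

$$P(X^*)-P(X)\ \le\ \sum_{i\in I}P(F_i)\ \le\ \sum_{i\in I}e_iP(A_i)\ \le\ (1-c)\,P(X^*).$$

*Defaults, (b).* The rules are homogeneous, so we may assign weights and normalise at the end. Start with weight 0 on $X^*$ and weight 1 on every other world. This satisfies the rules in $I$.

Now undo the deletions in reverse order. Suppose that $j$ was deleted from $J$ and that the rules in $J\setminus\{j\}$ hold. Choose a world in $T_j\setminus S(J)$ and raise its weight until rule $j$ holds, which is possible since $e_j>0$. This world lies in no $F_i$ with $i\in J$, so the other rules in $J$ still hold. It lies outside $X^*\subseteq S(J)$, so the support is unchanged. ∎

From here on the two kinds of rule are treated together.

**Theorem 2** *Let $D$ be as in Section 2, and let $N=\emptyset^*$.*

1. *$D$ is inconsistent if and only if $V_j\subseteq N$ for some $j\in I_V$.*
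2. *For any propositions $C$ and $B$, the following are equivalent.*
   - *(i) For some $f>0$, every model of $D$ has $P(C\wedge B)\ge f\,P(C)$.*
   - *(ii) $D$ is inconsistent or $C\subseteq(C\wedge B)^*$.*
   - *(iii) Every model of $D$ has $P(C\wedge B)\ge c\,P(C)$.*
3. *$\Diamond C$ is a consequence of $D$ if and only if $D\wedge\Box\neg C$ is inconsistent.*
4. *$\Box C$ is a consequence of $D$ if and only if $D$ is inconsistent or $\Omega\setminus N\subseteq C$.*

**Proof.** By Lemma 1(a) with $X=\emptyset$, every model has $P(N)=0$. So there is no model if some $V_j\subseteq N$. Otherwise $N\neq\Omega$, and Lemma 1(b) gives an admissible $Q$ with support $\Omega\setminus N$. This support meets every $V_j$, so $Q$ is a model. Parts 1 and 4 follow. Part 3 holds because $\Box\neg C$ is the negation of $\Diamond C$.

In part 2, (ii) implies (iii) by Lemma 1(a), and (iii) implies (i) since $c>0$. Suppose (ii) fails. Then the model $Q$ exists, and Lemma 1(b) with $X=C\wedge B$ gives an admissible $P$ with $P(C\wedge B)=0<P(C)$. For $0<t<1$ the mixture $(1-t)P+tQ$ is admissible and gives each $V_j$ positive probability, so it is a model. Its conditional probability of $B$ given $C$ tends to zero with $t$. Hence (i) fails. ∎

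It remains to recognise Buntine's algorithms, collected in Figure 2, as Figure 1 written in terms of satisfiability. The stopping rule of the last algorithm is corrected as explained in Section 4.2.

---

**Maximum inconsistent set (defaults):** From $I=I_A$, repeatedly delete any $j\in I$ for which $U\wedge A_j\wedge\bigwedge_{i\in I}(A_i\to B_i)$ is satisfiable.

**Minimum inconsistent set (likelihoods):** From $I=\emptyset$, repeatedly add any $j\notin I$ for which $U\wedge A_j\wedge B_j\wedge\bigwedge_{i\in I}\neg A_i$ is unsatisfiable.

In either case call the result $I_0$, and put $W=U\wedge\bigwedge_{i\in I_0}\neg A_i$.

**Likelihood consequence:** Start with $J=\emptyset$ and repeat the following. If $W\wedge C\wedge\neg B\wedge\bigwedge_{i\in J}\neg A_i$ is unsatisfiable, *accept*. Otherwise add to $J$ some $j\notin I_0\cup J$ for which $W\wedge A_j\wedge B_j\wedge\bigwedge_{i\in J}(A_i\to B_i)$ implies $C\wedge B$. If there is no such $j$, *reject*.

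Figure 2: Buntine's algorithms

---

**Corollary 3** (Buntine's Theorems 2 and 3, corrected) *Let $D$ be as in Section 2. The set $I_0$ does not depend on the choices made, and the following hold.*

1. *$D$ is inconsistent if and only if some $W\wedge V_j$ is unsatisfiable.*

2. *(Defaults.) Let $\sigma=\sum e_i$. If $C\Rightarrow_\delta B$ is a consequence of $D$ for some $\delta<1$, it is one for $\delta=\sigma$. For any $\sigma\le\delta<1$ and $0<\eta<1-\sigma$, it is a consequence if and only if*
$$D\wedge\Diamond C\wedge(C\Rightarrow_\eta\neg B)$$
*is inconsistent. In particular, one may take $\eta=\delta$ when $\sigma\le\delta<\frac12$.*

3. *(Likelihoods.) $C\rightsquigarrow_fB$ is a consequence of $D$ for some $0<f<1$ if and only if $D$ is inconsistent or the consequence algorithm accepts. In that case, with $e=\min_i e_i$, one may take*
$$f=\prod_{i\in I_A}e_i\ >\ \Big(\frac{e}{1+e}\Big)^{n}.$$
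*If the algorithm accepts with $J=\emptyset$, any $f<1$ will do.*

4. *$\Diamond C$ is a consequence of $D$ if and only if $D\wedge\Box\neg C$ is inconsistent.*

5. *$\Box C$ is a consequence of $D$ if and only if $D$ is inconsistent or $W$ implies $C$.*

**Proof.** Take $X=\emptyset$. The deletion condition in Figure 2 says that $A_j\not\subseteq S(I)$. Since $F_j\subseteq S(I)$, this is $T_j\not\subseteq S(I)$. The addition condition says that $T_j\subseteq\bigcup_{i\in I}A_i$, and by (1) this union is $S(I)$ at each step. So both algorithms are runs of Figure 1. Hence $I_0$ is unique and, by (1), $W=\Omega\setminus N$. Parts 1, 4 and 5 now restate parts of Theorem 2.

For part 2, consequence with some $\delta<1$ gives (i) and hence (iii), which is consequence with $\delta=\sigma$ and so with any larger $\delta$. The displayed sentence is inconsistent exactly when every model of $D$ with $P(C)>0$ has $P(B\mid C)>\eta$. This implies (i), and it follows from (iii) because $\eta<c$.

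For part 3, take $X=C\wedge B$. Enlarging $X$ can only enlarge $\Phi$, so the upward run may begin with the additions that produced $I_0$. From then on, with $I=I_0\cup J$,

$$S(I)\ =\ X\cup N\cup\bigcup_{i\in J}F_i\ =\ X\cup N\cup\bigcup_{i\in J}A_i .$$

By the first expression, the condition for adding $j$ in Figure 2 is $T_j\subseteq S(I)$. By the second, the condition for accepting is $C\subseteq S(I)$. As $S(I)$ grows to $X^*$, the algorithm accepts exactly when $C\subseteq X^*$, and Theorem 2 applies. Acceptance with $J=\emptyset$ means that $C\wedge\neg B\subseteq N$, so every model has $P(C\wedge B)=P(C)$. ∎

**Strict likelihoods.** Suppose $A\rightsquigarrow_eB$ is read as "$P(A)=0$ or $P(B\mid A)>e$". Lemma 1(a) still applies, the distribution in Lemma 1(b) already satisfies this reading, and mixtures preserve it. So the same tests are correct. The conclusion in part 3 then holds for every $f<\prod e_i$, which includes Buntine's value $(e/(1+e))^n$. Rules whose antecedents must be possible are handled by adding $\Diamond A_i$ to $D$.

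## 4 EXAMPLES

### 4.1 ERROR PROPAGATION

Consider the chain of likelihoods $p_1\wedge\dots\wedge p_{i-1}\rightsquigarrow_{e_i}p_i$ for $i=1,\dots,n$, and let $X=p_1\wedge\dots\wedge p_n$. The upward run adds $n,n-1,\dots,1$ and reaches $X^*=\Omega$, so $P(X)\ge\prod e_i$. Independent atoms with $P(p_i)=e_i$ give equality. Thus no larger bound depending only on the subscripts is valid.

Buntine notes that propagation is sometimes linear. This happens when rules can be applied side by side. Let $X=C\wedge B$, and suppose a nonempty $K\subseteq I_A$ satisfies $T_j\subseteq X$ for all $j\in K$ and $C\subseteq X\cup\bigcup_{j\in K}F_j$. Then

$$P(C)\ \le\ \Big(1+\sum_{j\in K}\frac{1-e_j}{e_j}\Big)P(X)\ \le\ \frac{|K|}{e}\,P(X).$$

For the rules $A_1\rightsquigarrow_{e_1}B$ and $A_2\rightsquigarrow_{e_2}B$, the first inequality gives $A_1\vee A_2\rightsquigarrow_fB$ with $f=e_1e_2/(e_1+e_2-e_1e_2)$. This is the value in Section 3.1 of (Buntine, 1991a).

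### 4.2 WHY THE CORRECTIONS ARE NEEDED

**The likelihood stopping rule.** Figure 3 of (Buntine, 1991a) has $\bigwedge A_i$ in its stopping test where Figure 2 above has $\bigwedge\neg A_i$. This appears to be a misprint. Take the rules $p\rightsquigarrow_{0.1}q$ and $r\rightsquigarrow_{0.1}s$. The printed test accepts $\mathit{true}\rightsquigarrow_fp$ after adding the first rule, although there is a model with $P(p)=0$.

Acceptance must also take priority when the test succeeds just as the rules run out. Otherwise the single rule $p\rightsquigarrow_{0.1}q$ would not be found to entail itself.

**The default refutation test.** Part 2 of Buntine's Theorem 2 equates consequence for some $\delta<\frac12$ with the inconsistency of $D\wedge(C\Rightarrow_\delta\neg B)$. The conjunct $\Diamond C$ must be added. The rule $p\Rightarrow_{0.1}q$ entails itself, yet it is consistent with $p\Rightarrow_\delta\neg q$, since both hold when $P(p)=0$.

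Some condition on the subscripts is needed as well. Under $\mathit{true}\Rightarrow_{0.4}p$ and $\mathit{true}\Rightarrow_{0.4}q$, the least value of $P(p\wedge q)$ is $0.2$. Adding $\mathit{true}\Rightarrow_{0.1}\neg(p\wedge q)$ therefore gives an inconsistency, but $\mathit{true}\Rightarrow_\delta p\wedge q$ is not a consequence for any $\delta<\frac12$. Corollary 3 covers this case too, because it allows $\eta\neq\delta$.

## 5 CONCLUSION

The resemblance that Buntine observed between the two theorems has an exact explanation. For a consistent sentence satisfying the assumptions of Section 2, a conditional from $C$ to $B$ follows with some nontrivial subscript exactly when $C\subseteq(C\wedge B)^*$. Likelihoods compute the star from the least fixed point of $\Phi$, and defaults compute it from the greatest.

The proof also shows why error behaves differently in the two cases. The least fixed point is reached one rule at a time, and each step may cost a factor $e_i$. At the greatest fixed point the rules are used together in a single union bound, so their errors add. As in the original theorems, sentences mixing the two kinds of rule are not treated.
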